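\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,urlcolor=black,linkcolor=black,citecolor=black]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NW}{\mathsf{NW}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\aln}{\operatorname{\widetilde{ln}}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\suf}{\operatorname{suf}}

\title{A Nearly Tight Approximation Scheme for\\ Weighted Nash Welfare with Few Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

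\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible goods to agents with additive valuations and arbitrary weights, with the aim of maximizing the Nash welfare. Garg, Husi\'c, Murhekar and V\'egh gave a $(1-\eps)$-approximation in time $m^{O(1/\eps^2)}$ when all agents have the same valuation, and asked whether two distinct valuations already make the problem hard.

We give a deterministic $(1-\eps)$-approximation for instances with $K$ distinct additive valuations and arbitrary weights. For an input of length $|I|$ that lists agents and goods individually, it runs in time
\[
2^{O(K\eps^{-1/2}\log^3(1/\eps))}+\poly(|I|),
\]
where the polynomial depends on neither $K$ nor $\eps$. This is an EPTAS for every fixed $K$, with running time subexponential in $1/\eps$, and it remains a PTAS for logarithmically many valuations.

We also show that the exponent $K/\sqrt\eps$ cannot be lowered by a fixed power, assuming the Satisfiability Hypothesis. This holds for equal weights and identical valuations, and also when $K$ is any fixed power of $1/\eps$.
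\end{abstract}

\section{Introduction}
When indivisible goods are divided among parties with unequal claims, a standard objective is the \emph{Nash welfare}: the geometric mean of the agents' utilities, weighted by their entitlements. A maximum Nash welfare (MNW) allocation is Pareto optimal. It is envy-free up to one good when the weights are equal~\cite{CKMPSW}, and it has a weaker property of the same kind in general~\cite{CISZ}. Agents with equal weights are called \emph{symmetric}, and agents with arbitrary weights \emph{asymmetric}.

For additive valuations the MNW problem is APX-hard~\cite{Lee}. In the symmetric case, Cole and Gkatzelis~\cite{CG} found the first constant-factor approximation. Barman, Krishnamurthy and Vaish~\cite{BKV} reached $e^{1/e}+\eps$, and Viswanathan~\cite{Vis} recently went below $e^{1/e}$. Feng and Li~\cite{FL} obtained $e^{1/e}+\eps$ for asymmetric agents; see also~\cite{FHL}.

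Approximation schemes become possible when agents share valuations. For identical valuations and symmetric agents, Nguyen and Rothe~\cite{NR} gave a PTAS, and Inoue and Kobayashi~\cite{IK} gave a scheme with additive error. Garg, Husi\'c, Murhekar and V\'egh~\cite{GHMV} gave a PTAS for identical valuations and asymmetric agents, with running time $m^{O(1/\eps^2)}$. They left open the case of a constant number $K$ of distinct valuations, or \emph{types}, even for $K=2$. For symmetric agents this case has a PTAS by work of Nguyen, Elbassioni and Rothe (see~\cite{NE}). Nguyen and Elbassioni~\cite{NE} give such a PTAS for $p$-mean welfare, with multiplicities written in binary, but their model does not include weights.

Our main result (Theorem~\ref{thm:main}) is a scheme for $K$ types and asymmetric agents with running time $2^{O(K\eps^{-1/2}\log^3(1/\eps))}+\poly(|I|)$. Agents of one type may all have different weights. For $K=1$, the theorem removes $\eps$ from the exponent of $m$ in~\cite{GHMV} and replaces $1/\eps^2$ by roughly $1/\sqrt\eps$. For $K\ge2$ it answers the question of~\cite{GHMV}, and for fixed $\eps$ the running time stays polynomial up to $K=O(\log|I|)$.

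Our second result (Theorem~\ref{thm:lower}) shows that the product $K/\sqrt\eps$ is the right quantity. Fix $\alpha\ge0$ and allow $K\le\eps^{-\alpha}$ types. The exponent in our running time is then at most $(1/\eps)^{\alpha+1/2+o(1)}$. Under the Satisfiability Hypothesis, no smaller constant can replace $\alpha+1/2$, even for symmetric agents. Table~\ref{tab:results} summarizes the comparison with earlier work.

The closest techniques come from scheduling, where efficient schemes for few machine types are known for other objectives~\cite{JM,KL}. Chen, Tao and Verschae~\cite{CTV} showed that the exponent is roughly $1/\sqrt\eps$ for $\ell_q$-norm load balancing on identical machines. We use their observation that size classes of width $\sqrt\eps$ suffice once first-order errors are controlled, and our lower bound follows the outline of theirs. Their algorithm orders the jobs of each class along the machines. That step is not available here, because we do not know which goods go to which type. We also use the configuration LP and its Shmoys--Tardos rounding, as Feng and Li~\cite{FL} do. The main additions are a sparsity bound that lets a linear program account for the first-order terms of all types at once, and a use of dual prices to locate the agents' utilities without $|I|^{\Omega(K)}$ guesses.

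\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|}\hline
\textbf{Additive instances} & \textbf{Earlier work} & \textbf{Theorem~\ref{thm:main}}\\\hline\hline
Identical, symmetric & PTAS \cite{NR,IK} & $2^{\tilde O(1/\sqrt\eps)}+\poly(|I|)$\\\hline
Identical, asymmetric & PTAS, time $m^{O(1/\eps^2)}$ \cite{GHMV} & $2^{\tilde O(1/\sqrt\eps)}+\poly(|I|)$\\\hline
$K$ types, symmetric & PTAS for fixed $K$ \cite{NE} & $2^{\tilde O(K/\sqrt\eps)}+\poly(|I|)$\\\hline
$K$ types, asymmetric & factor $e^{1/e}+\eps$ \cite{FL} & $2^{\tilde O(K/\sqrt\eps)}+\poly(|I|)$\\\hline
\end{tabular}
\caption{The last column gives the time for a $(1-\eps)$-approximation; $\tilde O$ hides a factor $\log^3(1/\eps)$.}\label{tab:results}
\end{table}

\section{Preliminaries}
\paragraph{Problem instance.}
An instance $I$ lists agents $N=[n]$, goods $M=[m]$, rational weights $\eta_i>0$ and rational values $v_{ij}\ge0$. Its binary length is $|I|$. Valuations are additive, so $v_i(S)=\sum_{j\in S}v_{ij}$. Agents have the same \emph{type} if they have the same valuation, and $K$ is the number of types. After scaling, the values are integers and $\sum_i\eta_i=1$. When the type is clear, we write $v$ for its valuation and $v_j$ for the value of good $j$.

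We identify sets with their indicator vectors. For $x\in\R^M$ we write $x(P)=\sum_{j\in P}x_j$ and $v_i(x)=\sum_jv_{ij}x_j$.

\paragraph{Nash welfare.}
An \emph{allocation} $X=(X_1,\dots,X_n)$ consists of disjoint sets of goods. Leftover goods can be handed out at the end without loss. Put
\[
\NW(X)=\prod_iv_i(X_i)^{\eta_i},\qquad \Phi(X)=\ln\NW(X),\qquad \Phi^*=\max_X\Phi(X).
\]
A \emph{$(1-\eps)$-approximation} is an allocation with $\NW(X)\ge(1-\eps)e^{\Phi^*}$. A bipartite matching computation detects whether the optimal Nash welfare is zero, so we assume that it is positive.

\paragraph{Groups.}
A \emph{group} $G$ consists of all agents of one type whose weights lie in $[\omega_G,2\omega_G)$, where $\omega_G$ is an integral power of $2$. We consider only nonempty groups. Each group is ordered by nondecreasing weight, with ties broken once and for all. The weights themselves are never rounded.

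\paragraph{Satisfiability Hypothesis.}
We use the Satisfiability Hypothesis (SH) of Stearns and Hunt~\cite{SH} in the following form: there is no $\zeta>0$ for which 3-SAT with $c$ clauses can be decided deterministically in time $2^{O(c^{1-\zeta})}$. The recent refutations of the Exponential Time Hypothesis do not contradict SH; see~\cite{MIT}.

\section{EPTAS for Few Types of Agents}\label{sec:eptas}
This section proves the following theorem.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $\eps\in(0,1/2]$ and an instance $I$ with asymmetric agents and $K$ types of additive valuations, returns a $(1-\eps)$-approximation of the maximum Nash welfare in time
\[
2^{O(K\eps^{-1/2}\log^3(1/\eps))}+|I|^{O(1)}.
\]
The implied constants are absolute.
\end{theorem}

The PTAS of~\cite{GHMV}, which adapts~\cite{ES}, records how many goods of each rounded value have been used so far. With $K$ types a good has $K$ rounded values, so such a record is much too long. We instead decide only what \emph{shape} each bundle should have, and let a linear program choose the goods.

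We separate a few heavy groups from the remaining light ones. In a heavy group we describe bundles to precision about $\sqrt\eps$ and replace the logarithm by a tangent. The linear program optimizes the tangent exactly, so the error is of order $\eps$. The shapes matter only through a table of totals, and we show that this table is sparse enough to enumerate. Light groups need no enumeration: the program gives their agents lotteries, which can be rounded with a significant loss for only a few agents per group.

Throughout the section, $1/\delta$ is the least even integer that is at least $160/\sqrt\eps$, and
\[
\gamma=\delta^2\le\eps/25600.
\]
``Polynomial'' means polynomial in $|I|$ and $1/\gamma$. For rational $u>0$, we fix an efficiently computable rational $\aln u\in[\ln u,\ln u+\gamma/2]$.

We begin with the structure of an optimum. Part (a) below is Lemma~1 of~\cite{GHMV}.

\begin{lemma}\label{lem:structure}
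There is an MNW allocation $X^*$, with utilities $u_i=v_i(X_i^*)$, in which no agent holds a good she values at zero and the following hold for all agents $i,h$ in a common group $G$.
\begin{enumerate}
\item[(a)] If $i$ precedes $h$, then $u_i\le u_h$.
\item[(b)] If $|X_i^*|\ge2$, then $u_i\le6u_h$.
\item[(c)] If $j\in X_i^*$, $j'\in X_h^*$ and $v_j>v_{j'}$, then
$\omega_Gu_i/\eta_i-2v_j\le\omega_Gu_h/\eta_h-2v_{j'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an optimum, discard goods that are worthless to their owners, and sort the bundles of each group by value. By the rearrangement inequality $\Phi$ does not decrease. This gives (a). Parts (b) and (c) are trivial for $i=h$, so let $i\ne h$.

For (b), the least valuable good of $i$ has value $zu_i$ with $0<z\le1/2$. Moving it to $h$ is no improvement, so $1+zu_i/u_h\le(1-z)^{-\eta_i/\eta_h}\le(1-z)^{-2}$. Hence $u_i/u_h\le(2-z)/(1-z)^2\le6$.

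For (c), let $\Delta=v_j-v_{j'}\in(0,u_i)$. Exchanging the two goods is no improvement, so
\[
\frac{\eta_h\Delta}{u_h+\Delta}\le\eta_h\ln\frac{u_h+\Delta}{u_h}\le\eta_i\ln\frac{u_i}{u_i-\Delta}\le\frac{\eta_i\Delta}{u_i-\Delta}.
\]
Thus $u_i/\eta_i-u_h/\eta_h\le\Delta/\eta_i+\Delta/\eta_h\le2\Delta/\omega_G$.
\end{proof}

\subsection{Key Definitions}
For each type, fix a ranking of the goods by nonincreasing value. A \emph{prefix} is an initial segment of this ranking. For instance, $P_t=\{j:v_j>t\}$ is a prefix, and
\begin{equation}\label{eq:layer}
v(x)=\int_0^\infty x(P_t)\,dt .
\end{equation}

\begin{definition}(Roundings)
A \emph{rounding} of $x\in\R^M_{\ge0}$ for agent $i$ is a random vector $Y\in\Z^M_{\ge0}$ such that $\E Y=x$ and, always, $Y(P)\in\{\lfloor x(P)\rfloor,\lceil x(P)\rceil\}$ for every prefix $P$ of her ranking. The \emph{guaranteed value} $R_i(x)$ is the infimum of $\E\ln v_i(Y)$ over all roundings of $x$.
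\end{definition}

A rounding always exists: draw $\xi$ uniformly from $[0,1)$ and set $Y(P)=\lfloor x(P)+\xi\rfloor$ for all prefixes. If $x\le\one$, this $Y$ is a set. The next lemma is a standard form of Shmoys--Tardos rounding~\cite{ST,BCKM}.

\begin{lemma}\label{lem:round}
Let $x_1,\dots,x_n\ge0$ be rational vectors with $\sum_ix_i\le\one$. Then $\Phi^*\ge\sum_i\eta_iR_i(x_i)$, and an allocation $X$ with $\Phi(X)\ge\sum_i\eta_iR_i(x_i)-\gamma$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Consider the nonnegative $n\times m$ matrices whose column sums are at most $1$ and whose $i$th row has sum between $\lfloor x_i(P)\rfloor$ and $\lceil x_i(P)\rceil$ on each prefix $P$ of agent $i$. The constraints form two laminar families, so this polytope is integral. We can write its point $(x_{ij})$ as a convex combination of polynomially many vertices in polynomial time~\cite{GLS}. This is a random allocation whose $i$th bundle is a rounding of $x_i$, so its expected $\Phi$ is at least $\sum_i\eta_iR_i(x_i)$. Return the best allocation in the support, evaluated with $\aln$.
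\end{proof}

It therefore suffices to find fractional bundles with large guaranteed values. We need two estimates. The first bounds the loss by a constant, as Feng and Li~\cite{FL} do with a better constant, but it also tends to zero when most bundles are singletons. Its proof splits values at a threshold, in the spirit of~\cite{FHL}.

\begin{lemma}\label{lem:coarse}
Let $S\in\Z^M_{\ge0}$ be a finitely supported random vector with $v_i(S)>0$ always. Let $\theta=\Pr[S(M)\ge2]$, and read $\theta\ln(2/\theta)$ as $0$ if $\theta=0$. Then
\[
\E\ln v_i(S)-R_i(\E S)\le\theta\ln(2/\theta)\le\min\{3/4,\ \gamma+\theta\ln(2/\gamma)\}.
\]
\end{lemma}
\begin{proof}
Let $x=\E S$, let $Y$ be a rounding of $x$, and put $\lambda=\int_0^\infty\lfloor x(P_t)\rfloor\,dt$. Since $x(P_0)\ge1$, we have $\lambda>0$, and \eqref{eq:layer} gives $v(Y)\ge\lambda$. Moreover $x(P_\lambda)<1$. Otherwise the integrand would be at least $1$ for all $t<\min_{j\in P_\lambda}v_j$, and the integral would exceed $\lambda$. So $Y$ contains at most one good of $P_\lambda$. With $f_j=\ln\max\{1,v_j/\lambda\}$, it follows that
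\[
\ln v(Y)\ge\ln\lambda+\sum_jY_jf_j .
\]
Now let $W=\sum_jS_j\min\{1,v_j/\lambda\}$. Since $v_j/\lambda=\min\{1,v_j/\lambda\}e^{f_j}$ and $f_j\ge0$,
\[
\ln v(S)\le\ln\lambda+\sum_jS_jf_j+\ln W .
\]
Hence $\E\ln v(S)-\E\ln v(Y)\le\E\ln W$. We have
\[
\lambda\,\E W=\int_0^\lambda x(P_t)\,dt\le\int_0^\lambda\bigl(1+\lfloor x(P_t)\rfloor\bigr)\,dt\le2\lambda,
\]
and $W\le1$ whenever $S(M)=1$. Jensen's inequality, conditioned on $S(M)\ge2$, gives $\E\ln W\le\theta\ln(2/\theta)$. Finally, $\theta\ln(2/\theta)\le2/e$ and $\theta\ln(\gamma/\theta)\le\gamma$.
\end{proof}

\begin{definition}(Size classes)
For a scale $\mu>0$ and a precision $\tau>0$, let $J_0=(0,\tau\mu]$ and $J_a=(\tau(1+\tau)^{a-1}\mu,\ \tau(1+\tau)^a\mu]$ for $a\ge1$. The \emph{$(\mu,\tau)$-classes} of a type are the sets $M_a=\{j:v_j\in J_a\}$. Goods in $M_0$ are \emph{small}.
\end{definition}

\begin{lemma}\label{lem:fine}
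If $x(M_a)$ is an integer for every $a\ge1$, then every rounding $Y$ of $x$ always satisfies $|v(Y)-v(x)|\le\tau(\mu+v(x))$.
\end{lemma}
\begin{proof}
We apply \eqref{eq:layer}, noting that $|Y(P_t)-x(P_t)|\le1$. The interval $J_0$ contributes at most $\tau\mu$. Let $a\ge1$. If $x(M_a)=0$, then $x(P_t)$ is an integer for $t\in J_a$, so $J_a$ contributes nothing. If $x(M_a)\ge1$, then the length $\tau\inf J_a$ of $J_a$ is at most $\tau\sum_{j\in M_a}v_jx_j$.
\end{proof}

\begin{definition}(Lotteries)
Let $\B_i$ be the family of nonempty sets of goods that $i$ values positively. A \emph{lottery} $y_i$ is a probability distribution on $\B_i$.
\end{definition}

\begin{lemma}\label{lem:compact}
There are rational numbers $L_i(S)\in[\ln v_i(S),\ln v_i(S)+\gamma]$, for $S\in\B_i$, with the following property. The set of pairs $(\E_{y_i}S,\E_{y_i}L_i(S))$ over all lotteries $y_i$ is a linear image of a polytope that can be constructed in polynomial time. A rational point of this polytope can be converted to a corresponding lottery in polynomial time.
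\end{lemma}
\begin{proof}
Let $f$ be the first good of $S$ in the ranking. Round each value in $S$ up to a multiple of $\gamma v_f/(2m)$. The rounded total lies between $v(S)$ and $(1+\gamma/2)v(S)$. Define $L_i(S)$ by applying $\aln$ to this total.

Build $S$ one good at a time in ranking order, recording $f$, the last good added and the rounded total. There are $O(m^4/\gamma)$ such states. With a source and a sink, they form an acyclic graph whose source--sink paths correspond to the sets in $\B_i$. The last arc of a path determines $L_i(S)$. Take the polytope of unit flows, and recover lotteries by path decomposition.
\end{proof}

\subsection{Locating the Utilities}
Guessing the order of magnitude of each type's utilities could take $|I|^{\Omega(K)}$ trials. We use prices to narrow the search.

\begin{lemma}\label{lem:prices}
In polynomial time one can compute prices $p\in\R^M_{\ge0}$ and numbers $\beta_i$ such that the \emph{slack}
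\[
g_i(S)=\beta_i+p(S)/\eta_i-\ln v_i(S)
\]
is nonnegative for all $S\in\B_i$, and all lotteries with $\sum_i\E_{y_i}S\le\one$ satisfy
\begin{equation}\label{eq:slack}
\sum_i\eta_i\E_{y_i}g_i(S)\le\Phi^*+1-\sum_i\eta_i\E_{y_i}\ln v_i(S).
\end{equation}
\end{lemma}
\begin{proof}
Using Lemma~\ref{lem:compact}, solve the configuration LP, which maximizes $\sum_i\eta_i\E_{y_i}L_i(S)$ subject to $\sum_i\E_{y_i}S\le\one$. By Lemmas~\ref{lem:round} and~\ref{lem:coarse}, its value is at most $\Phi^*+3/4+\gamma\le\Phi^*+1$. Let $p$ be optimal dual multipliers of the supply constraints. Compute $\beta_i=\max_{S\in\B_i}(L_i(S)-p(S)/\eta_i)$ as a longest path. Then $g_i\ge0$, and by duality $p(M)+\sum_i\eta_i\beta_i$ equals the LP value. Since $\sum_i\E_{y_i}p(S)\le p(M)$, inequality \eqref{eq:slack} follows.
\end{proof}

For a group $G$, let $\beta_G=\min_{i\in G}\beta_i$, and compute an integer $b_G$ within distance $1$ of $\beta_G/\ln2$. Call a bundle $S$ \emph{spread} if none of its goods is worth more than $(1-\gamma)v(S)$. If $S$ is not spread, replacing it by its best good lowers $\ln v(S)$ by at most $2\gamma$.

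\begin{lemma}\label{lem:locate}
Let $i\in G$ and $S\in\B_i$. Then $\log_2v(S)\ge b_G-2g_i(S)-1$. If $S$ is spread, then also
\[
\log_2v(S)\le b_G+6g_i(S)+3\ln(2/\gamma)+1.
\]
\end{lemma}
\begin{proof}
Write $u=v(S)$, $g=g_i(S)$ and $\pi=p(S)/\eta_i$, so that $\ln u-\beta_i=\pi-g$. Then $\ln u\ge\beta_G-g$, which gives the first claim.

A spread bundle has a subset $S'$ with $\gamma u\le v(S')\le(1-\gamma)u$. Take its best good if that good is worth at least $\gamma u$; otherwise add goods until the value first reaches $\gamma u$. Then $v(S')v(S\setminus S')\ge\gamma u^2/2$. Adding the inequalities $g_i(S')\ge0$ and $g_i(S\setminus S')\ge0$ gives
\[
\pi\ge2(\ln u-\beta_i)-\ln(2/\gamma)=2\pi-2g-\ln(2/\gamma).
\]
So $\pi\le2g+\ln(2/\gamma)$. Let $h\in G$ attain $\beta_G$. From $g_h(S)\ge0$ and $\eta_i\le2\eta_h$ we get $\ln u\le\beta_G+2\pi\le\beta_G+4g+2\ln(2/\gamma)$. Dividing by $\ln2$ completes the proof.
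\end{proof}

\subsection{Heavy Groups}
A group and its agents are \emph{heavy} if $\omega_G>\gamma^5/K$, and \emph{light} otherwise. There are at most $K\gamma^{-5}$ heavy agents. At most $K$ groups have $\omega_G\ge1/K$, and each type has at most $1+5\log_2(1/\gamma)$ other heavy groups. So the number of heavy groups is at most
\[
\Gamma=K\lceil2+5\log_2(1/\gamma)\rceil.
\]

Fix a heavy group $G$ and a scale $\mu$, and use the $(\mu,\delta)$-classes. With $A=\lceil\log_{1+\delta}(12/\delta)\rceil$, the classes $M_0,\dots,M_A$ contain all goods with value in $(0,12\mu]$.

\begin{definition}(Patterns)
A \emph{level} is a multiple $\ell$ of $\delta$ in $[1/2,12]$. The \emph{target} of agent $i\in G$ at level $\ell$ is $U_i(\ell)=\ell\mu\eta_i/\omega_G$. For $q=(q_0,\dots,q_A)\in\Z_{\ge0}^{A+1}$, let $\sigma(q)=q_0\delta\mu+\sum_{a\ge1}q_a\inf J_a$.
\begin{itemize}
\item A \emph{pattern} for $i$ is a pair $(\ell,q)$ with $\sigma(q)\le12\mu$ and $|\sigma(q)-U_i(\ell)|\le13\delta\mu$.
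\item A vector $x\ge0$ \emph{fits} $q$ if it is supported on $M_0\cup\dots\cup M_A$, satisfies $x(M_a)=q_a$ for $a\ge1$, and has $q_0\delta\mu\le\sum_{j\in M_0}v_jx_j\le(q_0+1)\delta\mu$.
\item The \emph{score} of $x$ at level $\ell$ is $T_i(x)=\aln U_i(\ell)+v(x)/U_i(\ell)-1$.
\end{itemize}
\end{definition}

The score is affine in $x$, and $T_i(x)\ge\ln v(x)$ by concavity of the logarithm. If $x$ fits $q$, then $\sigma(q)\le v(x)\le(1+\delta)\sigma(q)+\delta\mu$. When $\sigma(q)\le12\mu$, this gives
\begin{equation}\label{eq:fit}
0\le v(x)-\sigma(q)\le13\delta\mu.
\end{equation}
Although patterns have precision only $\delta$, the score is accurate to order $\delta^2=\gamma$.

\begin{lemma}\label{lem:score}
Let $(\ell,q)$ be a pattern for $i$, and let $x$ fit $q$. Then $R_i(x)\ge T_i(x)-6401\gamma$.
\end{lemma}
\begin{proof}
Let $U=U_i(\ell)\ge\mu/2$, and let $Y$ be a rounding of $x$. Since $v(x)\le13\mu$, Lemma~\ref{lem:fine} gives $|v(Y)-v(x)|\le14\delta\mu$. With \eqref{eq:fit} and the definition of a pattern, we get $|v(Y)-U|\le40\delta\mu$. So $z=v(Y)/U-1$ satisfies $|z|\le80\delta\le1/2$, and hence $\ln(1+z)\ge z-z^2\ge z-6400\gamma$. Take expectations and use $\E v(Y)=v(x)$.
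\end{proof}

\begin{definition}(Tables and plans)
Suppose that the first $r$ agents of $G$ are given patterns. The \emph{table} of this list has a row for each level $\ell$. That row is the sum of the vectors $(1,q_0,\dots,q_A)$ over the agents at level $\ell$. A table is \emph{sparse} if it has at most $F=2A+86/\delta$ nonzero entries.

A \emph{plan} for $G$ is either empty or a triple $(\mu,r,Z)$. Here $\mu\in[1,v(M)]$ is a power of $2$, $1\le r\le|G|$, and $Z$ is a sparse table of some list of patterns for the first $r$ agents. Among the lists with table $Z$, the plan fixes one that maximizes $\sum_i\eta_i\aln U_i(\ell_i)$. These $r$ agents are \emph{patterned}, and the other agents of $G$ are \emph{single}. Under the empty plan all agents of $G$ are single.

A family $\Pi$ with one plan for each heavy group is \emph{admissible} if the scales $\mu_G$ of its nonempty plans satisfy $\sum_G|\log_2\mu_G-b_G|\le7K\gamma^{-5}$.
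\end{definition}

Each admissible family defines the following linear program $\mathrm{LP}(\Pi)$, which has polynomial size by Lemma~\ref{lem:compact}.
\begin{align*}
\text{maximize}\quad&\sum_{i\text{ patterned}}\eta_iT_i(x_i)+\sum_{i\text{ single or light}}\eta_i\E_{y_i}L_i(S)\\
\text{subject to}\quad&x_i\text{ fits the pattern of }i&&(i\text{ patterned}),\\
&x_i=\E_{y_i}S\text{ for a lottery }y_i&&(i\text{ single or light}),\\
&x_i(M)=1&&(i\text{ single}),\\
&\textstyle\sum_ix_i\le\one.
\end{align*}

A table has more than $1/\delta^2$ entries, so enumerating all tables would cost $2^{\Omega(1/\eps)}$. The next lemma shows that sparse tables suffice.

\begin{lemma}\label{lem:complete}
For some admissible $\Pi$, the value of $\mathrm{LP}(\Pi)$ is at least $\Phi^*-2\gamma$.
\end{lemma}
\begin{proof}
Start from the allocation $X^*$ of Lemma~\ref{lem:structure}. Light agents keep their bundles. A heavy group with no spread bundle gets the empty plan, and each of its agents keeps her best good. This costs at most $2\gamma$ in total.

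For any other heavy group $G$, let $\mu_G$ be the largest power of $2$ that is at most $\min_{i\in G}u_i$. By Lemma~\ref{lem:structure}(a), the agents with $u_i<12\mu_G$ are the first $r$ agents of $G$, for some $r\ge1$. By part (b), each later agent holds one good, and she keeps it.

\emph{Admissibility.} Choose $i\in G$ with $X_i^*$ spread. She has at least two goods, so $\mu_G\le u_i<12\mu_G$. Lemma~\ref{lem:locate} gives
\[
|\log_2\mu_G-b_G|\le6g_i(X_i^*)+3\ln(2/\gamma)+5.
\]
By \eqref{eq:slack}, $\sum_i\eta_ig_i(X_i^*)\le1$, so the slacks of the heavy agents sum to at most $K\gamma^{-5}$. Also $\Gamma(3\ln(2/\gamma)+5)\le K\gamma^{-5}$. Summing over the groups gives the required bound.

\emph{Sparsity.} Fix $G$ and measure values in units of $\mu_G$. For each of the first $r$ agents, let $\rho_i=\omega_Gu_i/\eta_i\in(1/2,12)$, and round $\rho_i$ down to a level $\ell_i$. Choose a vector $q^i$ that $X_i^*$ fits. Then $\sigma(q^i)\le u_i<12$ and $0\le u_i-U_i(\ell_i)\le2\delta$. By \eqref{eq:fit}, $(\ell_i,q^i)$ is a pattern. Let $Z$ be the table of this list.

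For a good $j$ held by one of these agents $i$, put $\psi_j=\rho_i-2v_j\in(-24,12)$. For each class $a\ge1$ that contains such a good, let $\Psi_a$ be the smallest interval containing its numbers $\psi_j$. By Lemma~\ref{lem:structure}(c), $\max\Psi_a\le\min\Psi_{a'}$ whenever $a>a'$. So the lengths $|\Psi_a|$ sum to at most $36$. The lengths $|J_a|$ for $1\le a\le A$ sum to at most $13$.

The numbers $\rho_i$ of the agents holding goods of class $a$ lie in an interval of length $|\Psi_a|+2|J_a|$. These agents therefore occupy at most $2+(|\Psi_a|+2|J_a|)/\delta$ levels. Hence the columns of $Z$ for $a\ge1$ have at most $2A+62/\delta$ nonzero entries in total. The other two columns have at most $24/\delta$ entries. Thus $Z$ is sparse, and we give $G$ the plan $(\mu_G,r,Z)$.

\emph{Passing to the plan's list.} The plan may fix a different list $(\bar\ell_i,\bar q^{\,i})$ with the same table. For each level $\ell$, pool the goods of the agents with $\ell_i=\ell$, and divide them fractionally among the agents with $\bar\ell_i=\ell$ as follows. Goods of class $a\ge1$ are divided in proportion to $\bar q^{\,i}_a$, so agent $i$ receives mass exactly $\bar q^{\,i}_a$. The small goods in the pool have total value $\delta\sum_{i:\ell_i=\ell}(q^i_0+\xi)$ for some $\xi\in[0,1]$. The two lists have the same number of agents at level $\ell$ and the same sum of the $q_0$. We can therefore divide the small goods so that agent $i$ receives value $\delta(\bar q^{\,i}_0+\xi)$. Every new bundle fits its pattern.

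For any list of patterns, the weighted score is
\[
\sum_i\eta_iT_i(x_i)=\sum_i\eta_i\bigl(\aln U_i(\ell_i)-1\bigr)+\sum_\ell\frac{\omega_G}{\ell\mu_G}\sum_{i:\ell_i=\ell}v(x_i).
\]
The redistribution preserves the second term, and the plan's list maximizes the first. So the new weighted score is at least the old one, which is at least $\sum_i\eta_i\ln u_i$ over these $r$ agents.
\end{proof}

\begin{lemma}\label{lem:count}
There are $2^{O(K\delta^{-1}\log^3(1/\delta))}$ admissible families. They can be listed, with their patterns, in this time multiplied by a polynomial.
\end{lemma}
\begin{proof}
Since $\Gamma\ge K$, the number of ways to choose the groups with nonempty plans and their scales is at most
\[
3^\Gamma\binom{\Gamma+7K\gamma^{-5}}{\Gamma}=2^{O(K\log^2(1/\delta))}.
\]
A pattern has $\sum_aq_a\le12/\delta$. A table for $G$ has $O(A/\delta)$ entries, each at most $12|G|/\delta$. So there are $(|G|/\delta)^{O(F)}$ choices of $r$ and a sparse table. Summing $\ln|G|\le\ln(\gamma^{-5})+\gamma^5|G|$ over the heavy groups gives
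\[
\sum_G\ln(|G|/\delta)\le11\Gamma\ln(1/\delta)+K=O(K\log^2(1/\delta)).
\]
As $F=O(\delta^{-1}\log(1/\delta))$, the bound on the number of families follows.

For given $G$ and $\mu$, we find the lists by longest paths in a layered graph, as in~\cite{GHMV}. The vertices are the pairs $(r,Z)$ with $Z$ sparse, and the source is $(0,0)$. An arc into layer $r$ adds a pattern $(\ell,q)$ for the $r$th agent $i$ and has length $\eta_i\aln U_i(\ell)$. Entries never decrease along a path, so every list with a sparse table stays within this graph. The graph has size $(|G|/\delta)^{O(F)}$.
\end{proof}

\subsection{Light Groups}
Rounding the lotteries of light agents directly could lose a constant for each of them. We now confine such losses to $\gamma^{-4}$ agents per group. The counting of fractional variables in the proof is familiar from bin packing~\cite{KK}.

\begin{lemma}\label{lem:light}
Suppose the light agents have explicitly given lotteries with $\sum_i\eta_i\E_{y_i}g_i(S)\le2$. In polynomial time one can compute vectors $x_i'\ge0$ such that
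\[
\sum_ix_i'\le\sum_i\E_{y_i}S\qquad\text{and}\qquad\sum_i\eta_iR_i(x_i')\ge\sum_i\eta_i\E_{y_i}\ln v_i(S)-9\gamma .
\]
All sums here range over the light agents.
\end{lemma}
\begin{proof}
Let $\Lambda=7\gamma^{-2}$, and call $[2^{b_G-\Lambda},2^{b_G+\Lambda})$ the \emph{window} of $G$. A bundle is \emph{bad} for $G$ if it is spread and its value lies outside the window. By Lemma~\ref{lem:locate}, a bad bundle has slack at least $\gamma^{-2}$ for every agent of $G$. So $\sum_i\eta_i\Pr_{y_i}[\text{bad}]\le2\gamma^2$.

\emph{Sorting.} In each group, add up the lotteries to obtain a measure of mass $|G|$ on bundles. Sort it by value, cut it into consecutive pieces of mass $1$, and give these to the agents in order. The total use of each good is unchanged. For every $k$, the last $k$ agents receive the most valuable mass $k$, so summation by parts shows that $\sum_i\eta_i\E\ln v(S)$ does not decrease. We keep the name $y_i$ for the new lotteries. Weights in a group differ by a factor less than $2$, so now
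\begin{equation}\label{eq:bad}
\sum_i\eta_i\Pr_{y_i}[\text{bad}]\le4\gamma^2 .
\end{equation}
Call an agent \emph{inner} if all her bundles have values in the window, and \emph{outer} if none has. At most two agents per group are neither. For those we set $x_i'=\E_{y_i}S$, which loses at most $1$ each by Lemma~\ref{lem:coarse}.

\emph{Outer agents.} Replace each bundle that is not spread by its best good, and let $x_i'$ be the mean of the resulting lottery. Every remaining bundle with two or more goods is bad. By Lemma~\ref{lem:coarse}, the agent loses at most $3\gamma+\Pr_{y_i}[\text{bad}]\ln(2/\gamma)$.

\emph{Inner agents.} Fix $G$; sums over $i$ in this step range over its inner agents. For a bundle $S$, let $\mu(S)$ be the power of $2$ with $\mu(S)\le v(S)<2\mu(S)$, and use the $(\mu(S),\gamma)$-classes. A \emph{kind} is a pair $\kappa=(\mu,a)$, where $\mu$ is a power of $2$ in the window and $0\le a\le\lceil\log_{1+\gamma}(2/\gamma)\rceil$. There are $14\gamma^{-2}$ choices of $\mu$ and at most $\gamma^{-2}/15$ choices of $a$. So the number $D$ of kinds satisfies $D+2\le\gamma^{-4}$.

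For $\kappa=(\mu,a)$, let $S^\kappa=S\cap M_a$ if $\mu(S)=\mu$, and $S^\kappa=\emptyset$ otherwise. Let $c_\kappa(S)=|S^\kappa|$ if $a\ge1$, and $c_\kappa(S)=v(S^\kappa)$ if $a=0$. Define
\[
C_\kappa=\sum_i\E_{y_i}c_\kappa(S),\qquad z_\kappa=\sum_i\E_{y_i}S^\kappa,\qquad\widehat S=\sum_{\kappa:\,C_\kappa>0}\frac{c_\kappa(S)}{C_\kappa}z_\kappa,
\]
the last for every $S$ in the support of an inner agent's lottery. The vector $\widehat S$ has the same mass as $S$ in each class $a\ge1$, and the same value in small goods. So $v(\widehat S)\ge v(S)/(1+\gamma)$. By Lemma~\ref{lem:fine}, every rounding $Y$ of $\widehat S$ always satisfies
\begin{equation}\label{eq:hat}
v(Y)\ge(1-\gamma)v(\widehat S)-\gamma\mu(S)\ge(1-3\gamma)v(S).
\end{equation}

Now maximize $\sum_i\eta_i\E_{y_i'}\aln v(S)$ over lotteries $y_i'$ whose supports lie in those of $y_i$, subject to $\sum_i\E_{y_i'}c_\kappa(S)=C_\kappa$ for every kind. This linear program is feasible, as $y$ is a solution. It has one equation per agent and $D$ further equations. Thus, in an optimal basic solution $y'$, all but at most $D$ agents use just one bundle.

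Set $x_i'=\E_{y_i'}\widehat S$. Then $\sum_ix_i'=\sum_\kappa z_\kappa=\sum_i\E_{y_i}S$. If $y_i'$ uses one bundle, \eqref{eq:hat} gives
\[
R_i(x_i')\ge\E_{y_i'}\ln v(S)+\ln(1-3\gamma).
\]
Otherwise, $x_i'$ is the mean of the random integer vector obtained by drawing $S$ from $y_i'$ and then rounding $\widehat S$. By Lemma~\ref{lem:coarse} and \eqref{eq:hat}, the same bound holds with a further loss of at most $1$. The use of $\aln$ in the objective costs at most $\gamma/2$ per unit of weight, and $\gamma/2-\ln(1-3\gamma)\le4\gamma$.

\emph{Total loss.} The losses that are proportional to weight total at most $4\gamma$. By \eqref{eq:bad}, bad bundles cost at most $4\gamma^2\ln(2/\gamma)\le\gamma$. In each group, at most $D+2\le\gamma^{-4}$ agents lose up to $1$ more, which costs at most $2\omega_G\gamma^{-4}$. Within a type, the numbers $\omega_G$ of light groups are distinct powers of $2$ that are at most $\gamma^5/K$. Their sum over all types is therefore at most $2\gamma^5$, and these last losses total at most $4\gamma$.
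\end{proof}

\subsection{The EPTAS}
Algorithm~\ref{alg:main} combines the preceding steps.

\begin{algorithm}[h]
\caption{Approximation scheme for asymmetric agents with $K$ additive valuations}\label{alg:main}
\textbf{Input:} An instance $I$ and an accuracy $\eps$\\
\textbf{Output:} An allocation $X$
\begin{algorithmic}[1]
\State Form the groups, and compute the prices of Lemma~\ref{lem:prices} and the integers $b_G$.
\State Solve $\mathrm{LP}(\Pi)$ for every admissible $\Pi$. Keep a solution of largest value.
\State Replace the vectors $x_i$ of the light agents by the vectors $x_i'$ of Lemma~\ref{lem:light}.
\State Round the resulting fractional allocation by Lemma~\ref{lem:round}.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be the value found in Step~2. By Lemma~\ref{lem:complete}, $V\ge\Phi^*-2\gamma$. Lemma~\ref{lem:score} applies to the patterned agents. The lottery of a single agent uses only singletons, so Lemma~\ref{lem:coarse} applies to it with $\theta=0$. Therefore
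\begin{equation}\label{eq:value}
\sum_{i\text{ heavy}}\eta_iR_i(x_i)+\sum_{i\text{ light}}\eta_i\E_{y_i}\ln v_i(S)\ge V-6401\gamma\ge\Phi^*-6403\gamma .
\end{equation}

We check the hypothesis of Lemma~\ref{lem:light}. Give each heavy agent a set-valued rounding of $x_i$. This is a lottery, because $x_i$ is supported on goods of positive value and $R_i(x_i)$ is finite. Together with the light agents' lotteries, these respect the supply. By \eqref{eq:value} their expected log welfare is at least $\Phi^*-1$. So \eqref{eq:slack} bounds their total weighted slack by $2$. Slacks are nonnegative, so the same bound holds for the light agents alone.

Steps~3 and~4 lose at most $9\gamma$ and $\gamma$. Hence $\Phi(X)\ge\Phi^*-6413\gamma\ge\Phi^*-\eps$, and $\NW(X)\ge(1-\eps)e^{\Phi^*}$.

By Lemma~\ref{lem:count}, the running time is $2^{O(K\eps^{-1/2}\log^3(1/\eps))}\cdot|I|^{O(1)}$. The inequality $ab\le a^2+b^2$ turns this into the stated bound.
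\end{proof}

\section{A Nearly Matching Lower Bound}\label{sec:lower}
We now show that $K$ and $1/\sqrt\eps$ must be multiplied in the exponent.

\begin{theorem}\label{thm:lower}
Assume SH, and fix $\alpha\ge0$ and $\zeta\in(0,1/2)$. No deterministic algorithm, given $\eps$ and an instance $I$ with symmetric agents and at most $\eps^{-\alpha}$ types of additive valuations, returns a $(1-\eps)$-approximation in time $2^{O((1/\eps)^{\alpha+1/2-\zeta})}\cdot|I|^{O(1)}$.
\end{theorem}

The case $\alpha=0$ concerns identical valuations. Taking $\alpha$ large excludes the running times $2^{K^{1-\zeta}\poly(1/\eps)}|I|^{O(1)}$ and $2^{O(K)+\poly(1/\eps)}|I|^{O(1)}$.

As in~\cite{CTV}, we construct integer values such that a satisfiable formula lets every agent reach exactly $Q$, whereas otherwise a constant fraction of the agents miss $Q$. This creates a gap of order $1/Q^2$. Chen, Tao and Verschae keep $Q$ small using chains of links and variants of progression-free sets. We implement these ideas with a Bene\v s network~\cite{Benes} and Behrend's sphere argument~\cite{Behrend}. The new feature is that an agent's type stores part of an address, which reduces $Q$ by a factor of about $K$.

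We start from Dinur's quasi-linear PCP theorem~\cite{Dinur}, combined with the degree reduction of~\cite{PY}. These give absolute constants $d\ge3$ and $\nu>0$, and a polynomial-time map from a 3-CNF formula with $c$ clauses to a 3-CNF formula $\varphi$ with $C\le c(\log c)^{O(1)}$ clauses. Each variable of $\varphi$ occurs in at least one and at most $d$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\nu C$ clauses of $\varphi$.

Fix integers $s\ge0$ and $t\ge2$, and put $r=s+t$. Implied constants below may depend on $r$. Let $B$ be the least integer with $B^r\ge4C$, so that $B^r=O(C)$. An \emph{address} is an element of $[B]^r$.

\begin{lemma}[Bene\v s routing]\label{lem:benes}
Every permutation of $[B]^r$ can be written, in polynomial time, as a composition of $2r-1$ permutations, each of which changes at most one coordinate of any address.
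\end{lemma}
\begin{proof}
The case $r=1$ is trivial. For $r>1$, form a bipartite multigraph on two copies of $[B]^{r-1}$, with an edge $yy'$ for each move $(a,y)\mapsto(a',y')$. It is $B$-regular, so it has a proper edge coloring with $B$ colors. Route a move of color $k$ as $(a,y)\to(k,y)\to(k,y')\to(a',y')$. All three steps are permutations. For each $k$ the middle step permutes $[B]^{r-1}$, and we apply induction to it.
\end{proof}

\paragraph{The graph.}
Give the variables and clauses of $\varphi$ distinct addresses. Split their incidence graph into $d$ matchings, and extend each matching to a permutation of the addresses. Using Lemma~\ref{lem:benes}, replace each edge by a path of $2r-1$ edges, directed from the variable to the clause. Its new vertices carry the intermediate addresses.

The resulting graph $H$ has $n\le6rC$ vertices, and adjacent vertices have addresses that differ in at most one coordinate. The original vertices form one \emph{layer}, and each pair of a matching and a step forms another. A vertex is determined by its layer and its address. Let $\pre(z)$ be the first $s$ coordinates of the address of $z$, and $\suf(z)$ the last $t$. Since $H$ is bipartite with maximum degree at most $d$, we can fix a proper edge coloring with $d$ colors.

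The \emph{tag} of an edge records the difference between the addresses of its head and its tail. It also records, for each of the two endpoints $z$, the layer of $z$, the number $\|\suf(z)\|_2^2$ and the coordinate sum of $\pre(z)$. There are $O(B^7)$ possible tags, and we number them consecutively.

\paragraph{The goods.}
Each vertex has one \emph{vertex good}. Each edge $e$ has two \emph{edge goods} $(e,0)$ and $(e,1)$. A vertex that takes $(e,b)$ \emph{reads} $b$ if it is the tail of $e$, and reads $1-b$ if it is the head. Thus two endpoints that take different goods read the same bit. A clause vertex \emph{accepts} if the bits it reads satisfy the clause. Any other vertex accepts if the bits it reads are all equal.

A choice of one good from each edge at $z$ is described by a vector $\mathbf b\in\{0,1\}^d$ indexed by colors, with zeros at the colors absent from $z$. The \emph{rule} of $z$ is the set of vectors that it accepts. There are $O(1)$ rules, and we number them too. A \emph{checker good} is specified by a rule and a vector $\mathbf b$ in that rule.

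We assign an integer vector to each good. The coordinates are a vertex counter, a checker counter, a rule coordinate, three coordinates (counter, tag, bit) for each color, and $t$ address coordinates. Entries not mentioned are zero.
\begin{itemize}
\item The good $(e,b)$ has $(1,\operatorname{tag}(e),b)$ in the coordinates of its color, and $\suf(\operatorname{tail}(e))$ in the address coordinates.
\item A checker has checker counter $1$, the number of its rule in the rule coordinate, and $-\mathbf b$ in the bit coordinates.
\item The good of vertex $z$ has vertex counter $1$, checker counter $-1$, and minus the number of its rule in the rule coordinate. Its other entries are those of minus the sum of the vectors of $(e,0)$ over the edges $e$ at $z$.
\end{itemize}
Append a last coordinate, the \emph{bulk}. It equals $d+1-\deg(z)$ for the good of $z$, and $1$ for all other goods. The \emph{target} vector has vertex counter $1$, bulk $d+2$, and zeros elsewhere. A \emph{proper bundle for $z$} consists of the good of $z$, an accepted choice of one good from each edge at $z$, and the checker for this rule and choice. Its vectors sum to the target.

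Let $m_k\ge1$ be the largest absolute value of coordinate $k$ among these vectors and the target, or $1$ if that is larger. Put $w_1=1$ and $w_{k+1}=10d\,m_kw_k$. The \emph{size} of a vector is its inner product with $w$. Let $Q$ be the size of the target. There are $t$ coordinates with $m_k=O(B)$ and $d$ with $m_k=O(B^7)$, and all others have $m_k=O(1)$. Hence
\begin{equation}\label{eq:Q}
Q=O(B^{t+7d}).
\end{equation}
Let $\bar w$ be the last entry of $w$. The coordinates other than bulk contribute at most $\bar w/(5d)$ in absolute value to the size of a good or of the target. So every good has size at least $(1-\frac1{5d})\bar w>0$, and $Q\le(d+2+\frac1{5d})\bar w$.

\paragraph{The agents.}
For each vertex $z$, create an agent with weight $1/n$ and \emph{label} $\pre(z)$. An agent with label $\chi$ values the following goods at their sizes: all checkers, the goods of vertices $z$ with $\pre(z)=\chi$, and the goods of edges incident to such vertices. She values all other goods at zero. There are at most $B^s$ types.

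\begin{lemma}\label{lem:rigid}
If an agent has utility exactly $Q$, then the goods of positive value in her bundle form a proper bundle for some vertex.
\end{lemma}
\begin{proof}
By the bounds on sizes, there are at most $d+2$ such goods. Subtract the target from the sum of their vectors. The difference has size zero, and its $k$th entry has absolute value at most $(d+3)m_k<w_{k+1}/w_k$. Its first nonzero entry, if there were one, would have to be divisible by $w_{k+1}/w_k$. So the vectors sum to the target.

The counters show that there is exactly one vertex good, say that of $z$, and exactly one checker. The agent's label is then $\pre(z)$. For each edge $e$ at $z$ there is exactly one edge good of the same color, and it belongs to an edge $e'$ with the same tag as $e$. There are no other edge goods. The rule and bit coordinates show that the checker matches the rule of $z$ and the bits of these goods. It remains to prove that $e'=e$.

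Let $z_e$ be the tail of $e'$ if $z$ is the tail of $e$, and the head of $e'$ otherwise. Equal tags give
\[
\suf(z_e)-\suf(\operatorname{tail}(e'))=\suf(z)-\suf(\operatorname{tail}(e))\quad\text{and}\quad\|\suf(z_e)\|_2=\|\suf(z)\|_2 .
\]
The address coordinates now imply $\sum_e\suf(z_e)=\deg(z)\suf(z)$. Expanding the squares gives $\sum_e\|\suf(z_e)-\suf(z)\|_2^2=0$, so $\suf(z_e)=\suf(z)$ for every $e$.

The agent values the goods of $e'$, so one endpoint of $e'$ has prefix $\pre(z)$. Hence $\pre(z_e)$ and $\pre(z)$ differ in at most one coordinate. The tags show that their coordinate sums agree, so they are equal. The layers of $z_e$ and $z$ agree as well, and thus $z_e=z$. Now $e$ and $e'$ are edges of the same color at $z$, so $e'=e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are $O(1)$ kinds of checkers, and hence $n^{O(1)}$ multisets of $n$ checkers. For each multiset, form the instance with these checkers and all vertex and edge goods. Keep it only if the sizes of its goods sum to $nQ$.

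Suppose $\varphi$ is satisfiable. Send the value of each variable along its paths, and give each vertex the edge goods and the checker that correspond to these values. For this multiset of checkers, the goods are partitioned into $n$ proper bundles. So some instance that we kept has Nash welfare $Q$.

Suppose instead that every assignment violates $\nu C$ clauses. Consider any allocation of an instance that we kept, with utilities $u_i$. Call a vertex \emph{served} if an agent of utility $Q$ holds a proper bundle for it, as in Lemma~\ref{lem:rigid}. The number of served vertices equals the number of such agents. Give each served variable the bit it reads, and set the other variables arbitrarily. Adjacent served vertices read the same bit on their common edge. So a clause is satisfied if all vertices on its paths, including their ends, are served. Each vertex lies on paths of at most $d$ clauses. Therefore at least $\nu C/d\ge\nu'n$ agents have $|u_i-Q|\ge1$, where $\nu'=\nu/(6rd)$.

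If some $u_i$ is zero, so is the Nash welfare. Otherwise we use that $z-\ln(1+z)$ is nonnegative for $z>-1$, and is at least $1/(4Q^2)$ when $|z|\ge1/Q$. Since $\sum_iu_i\le nQ$,
\[
\frac1n\sum_i\ln\frac{u_i}Q\le\frac1n\sum_i\Bigl(\frac{u_i}Q-1\Bigr)-\frac{\nu'}{4Q^2}\le-\frac{\nu'}{4Q^2}.
\]

Now set $s=\lfloor2\alpha t\rfloor$ and $\eps=B^{-(2t+14d+1)}$. The number of types is at most $B^s\le\eps^{-\alpha}$. Formulas of bounded size can be decided directly, so we may take $B$ to be large. Then \eqref{eq:Q} gives $1-\eps>\exp(-\nu'/(4Q^2))$. Thus $\varphi$ is satisfiable if and only if a $(1-\eps)$-approximation for one of the instances has $\prod_iu_i\ge((1-\eps)Q)^n$.

An algorithm with the running time in the theorem would therefore decide satisfiability in time $2^{O(C^\theta)}C^{O(1)}$, where
\[
\theta=\frac{(2t+14d+1)(\alpha+1/2-\zeta)}{t+\lfloor2\alpha t\rfloor}.
\]
As $t\to\infty$, this tends to $1-2\zeta/(2\alpha+1)$. Fix $t$ with $\theta<1$. Since $C\le c(\log c)^{O(1)}$, this contradicts SH.
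\end{proof}

\section{Discussion}
We have given an approximation scheme for weighted Nash welfare with $K$ additive valuations whose exponent is $O(K\eps^{-1/2}\log^3(1/\eps))$. Under SH, this exponent cannot be lowered by a fixed power. The lower bound uses equal weights, so at this level of precision arbitrary entitlements add nothing to the cost of approximation.

Three questions remain. First, the factor $\log^3(1/\eps)$ may well be reducible, and SH is too coarse to decide this. Second, our input lists agents and goods individually, and it would be interesting to obtain the same bound with binary multiplicities, the model of~\cite{NE}. Third, Lemmas~\ref{lem:coarse} and~\ref{lem:locate} rely on the logarithm, and we do not know whether weighted $p$-mean welfare admits the same dependence on $K$ and $\eps$.

\end{document}
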